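# Softmax Transformers Can Simulate ReLU-Attention Transformers with Polynomial Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

Many results on what transformers can compute in context are proved for ReLU attention, while most deployed models use softmax. It has been unclear whether softmax can reproduce a general ReLU-attention network without an exponential increase in size. We prove that it can. For any $L$-block transformer with ReLU, sigmoid, GELU or polynomial attention and bounded hidden states, we construct a softmax transformer with the same output up to error $\epsilon$. With one dummy token, each block is replaced by two, and each head by $\mathcal O(p^2)$ heads, where $p$ is linear in $L$ and logarithmic in $1/\epsilon$. The construction uses softmax to evaluate Gaussian functions of the attention score, and a Richardson iteration to calibrate the normalization. Without the dummy token, one polynomial-size network with weights in $[-1,1]$ works for all prompt lengths. We also prove two lower bounds. A single softmax layer needs nearly $1/\epsilon$ heads to replace one ReLU head. Conversely, a polynomial-size causal ReLU-attention transformer needs depth $\Omega(\sqrt{d/\log d})$ to match one $d$-dimensional softmax head to $d$ bits.

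## 1 Introduction

A standard way to explain in-context learning (ICL) is to exhibit weights under which a transformer runs a learning algorithm on its prompt. Many such constructions replace softmax by the entrywise ReLU. Examples include Lasso, generalized linear models and algorithm selection (Bai et al., 2023), bandit algorithms (Lin et al., 2024), and Newton iterations (Fu et al., 2024). Softmax versions have been obtained one task at a time. This leaves a general question: *can a softmax transformer of polynomial size do whatever a ReLU-attention transformer does?*

There are two obstacles. Softmax divides by a normalizer that depends on the prompt. It is also smooth in the scores, whereas ReLU has a corner, and resolving that corner to accuracy $\eta$ takes about $1/\eta$ exponentials of the score. Each block may amplify errors, so a general $L$-block simulation needs $\eta$ exponentially small in $L$. Direct substitution therefore gives exponentially many heads.

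Our starting point is the construction of Yan et al. (2026) for in-context Gaussian kernel regression. They append a quadratic feature to each token so that softmax produces a Gaussian kernel. They then handle the normalizer with a dummy token and a Richardson iteration preconditioned by row sums. We apply these devices to Gaussians in the *attention score* $t_{ij}=z_i^\top Az_j$, in place of Gaussians in the distance between tokens. If token $i$ carries $z_iz_i^\top$, then

$$
-a(t_{ij}-\mu)^2=-a\big\langle z_iz_i^\top,\;Az_jz_j^\top A^\top\big\rangle+2a\mu\,z_i^\top Az_j-a\mu^2 \tag{1}
$$

is again a bilinear score. Let $K_{ij}$ be its exponential. Add $\log(\xi/n)$ to the scores of the $n$ tokens, and include a dummy token with score and value zero. Softmax then returns

$$
\frac{\sum_j(\xi/n)K_{ij}\,\xi^{-1}v_j}{1+\sum_j(\xi/n)K_{ij}}=\frac1n\sum_jK_{ij}v_j+\mathcal O(\xi)
$$

for bounded $v_j$. Unlike exponentials, Gaussians can concentrate near the corner, and $\mathcal O(\log^2(1/\eta))$ of them approximate ReLU to accuracy $\eta$.

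The paper makes three contributions.

- **A simulation that doubles the depth** (Theorem 1; Appendix C). After a short read-in phase, two softmax blocks replace each block of the given network. The number of heads is polynomial in the depth and polylogarithmic in $1/\epsilon$, and no width depends on the prompt length.

- **A simulation for all lengths with no added token** (Theorem 2; Appendix D). We recover the normalizer from softmax averages at several temperatures. The resulting network has polynomial size and weights in $[-1,1]$.

- **Lower bounds in both directions** (Theorems 3 and 4; Appendix E). One softmax layer is exponentially less efficient than two, and causal ReLU attention cannot simulate softmax at comparable depth and size.

## 2 Related work

**Attention without softmax.** Besides its use in ICL, ReLU attention underlies the approximation theory of Havrilla and Liao (2024). ReLU and sigmoid attention have also been proposed for practical models (Wortsman et al., 2023; Ramapuram et al., 2025). Lai et al. (2024) observe that ReLU-attention transformers are piecewise polynomial, which we use in Theorem 4. Ran-Milo (2026) gives a task on which softmax must form an attention sink and ReLU attention need not.

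**Simulation by softmax.** Linear attention can be obtained by linearizing softmax (von Oswald et al., 2023; Giannou et al., 2023; Ching et al., 2026, Appendix F), and hard attention by lowering the temperature (Yang et al., 2024). Neither limit gives a corner at a prescribed score. Universal approximation theorems (Yun et al., 2020; Furuya et al., 2025) apply to ReLU-attention maps but give no polynomial size bound for them. We know of no earlier polynomial simulation of deep ReLU-attention transformers.

The closest construction is that of Yan et al. (2026), which realizes one solver with MLP width $\mathcal O(\sqrt{N/\epsilon})$ on prompts of length $N$. Several other ingredients are also known. A token with zero key and value is studied by Xiao et al. (2024). Squaring an inner product by a quadratic lift is standard in range searching (Erickson, 1996). Root-exponential approximation of a corner goes back to Newman (1964); see Beylkin and Monzón (2010) and Hangelbroek and Ron (2010) for sums of exponentials and Gaussians. Appendix D uses thermodynamic integration (Gelman and Meng, 1998), and Theorem 4 uses the Borsuk–Ulam method of DeVore et al. (1989).

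## 3 Preliminaries

### 3.1 Transformers

A prompt is a sequence $Z=(z_1,\dots,z_n)$ in $\mathbb R^D$, and $\|Z\|=\max_i\|z_i\|_\infty$. A mask gives each position $i$ a nonempty set $S_i$ of visible positions, shared by all heads and layers. Put $n_i=|S_i|$. The causal mask is $S_i=\{1,\dots,i\}$.

**Definition 1 (Attention layers).** A layer with $H$ heads has score matrices $A_h$ and value matrices $V_h$ in $\mathbb R^{D\times D}$. Here $A_h$ stands for the query–key product. The *softmax layer* and the *$\phi$-attention layer* map $z_i$ to

$$
z_i+\sum_{h=1}^H\frac{\sum_{j\in S_i}\exp(z_i^\top A_hz_j)V_hz_j}{\sum_{j\in S_i}\exp(z_i^\top A_hz_j)}
\qquad\text{and}\qquad
z_i+\sum_{h=1}^H\frac1{n_i}\sum_{j\in S_i}\phi(z_i^\top A_hz_j)V_hz_j,
$$

respectively.

**Definition 2 (MLP layer and transformer).** An MLP layer of width $W$ maps each token $z$ to $z+W_2\,\mathrm{ReLU}(W_1z)$, where $W_1\in\mathbb R^{W\times D}$ and $W_2\in\mathbb R^{D\times W}$. A block is an attention layer followed by an MLP layer. It is *MLP-only* if all $V_h=0$. A *softmax transformer* or *$\phi$-transformer* is a composition of blocks with the corresponding attention.

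For $\phi=\mathrm{ReLU}$ this is the architecture of Bai et al. (2023). Since $x=\mathrm{ReLU}(x)-\mathrm{ReLU}(-x)$, two MLP units can copy, double or clear a coordinate exactly.

### 3.2 The simulation problem

**Definition 3 (Admissible activation).** A function $\phi:\mathbb R\to\mathbb R$ is *admissible* if, for some $C_\phi\ge1$ and $\theta\in(0,\pi/2)$:

1. $|\phi(t)-\phi(t')|\le C_\phi(1+|t|+|t'|)^{C_\phi}|t-t'|$ for all real $t,t'$.
2. Each of $t\mapsto\phi(t)$ and $t\mapsto\phi(-t)$, for $t>0$, extends holomorphically to the sector $|\arg\zeta|<\theta$, with modulus at most $C_\phi(1+|\zeta|)^{C_\phi}$.

ReLU, squared ReLU, polynomials, sigmoid, softplus and GELU are admissible with $\theta=\pi/4$. Implied constants below depend only on $\phi$.

**Input encoding.** The simulator receives each $z_i$ followed by zeros and a constant coordinate $1$. Its output consists of the first $D$ coordinates at positions $1,\dots,n$. No positional encoding is added.

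In Theorem 1 we also prepend a *dummy token*. This is the zero vector, placed at position $0$; it is visible to every position and sees only itself. For a causal model it is an ordinary beginning-of-sequence token.

## 4 Main Result: A Block-by-Block Construction

**Assumptions.** Let $\phi$ be admissible. Let $\mathrm{TF}_\phi$ have $L$ blocks, dimension $D$, $H$ heads per layer, MLP width $W$, and weights bounded by $B\ge1$ in absolute value. For $R\ge1$, call a prompt and its mask *$R$-bounded* if the input and the output of every block of $\mathrm{TF}_\phi$ have norm at most $R$. For $\epsilon\in(0,1)$ set

$$
\Gamma=3BRDHW,\qquad p=L\log\Gamma+\log(1/\epsilon).
$$

**Theorem 1 (Informal).** *For every $N$, some softmax transformer with one dummy token approximates $\mathrm{TF}_\phi$ within $\epsilon$ on all $R$-bounded prompts of length at most $N$. It has $2L+\mathcal O(\log(2+p+\log N))$ blocks, dimension $\mathcal O(D^2)$, and $\mathcal O(D^2+Hp^2)$ heads per layer.*

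Theorem 10 in Appendix C is the formal statement. The network has a *read-in phase*, which computes $\log n_i$ at each position, and a *simulation phase*, which uses two blocks for each block of $\mathrm{TF}_\phi$. If every $n_i$ equals a known constant, the read-in phase can be omitted and the depth is $2L$.

The theorem assumes nothing about what $\mathrm{TF}_\phi$ computes. In particular, the constructions of Bai et al. (2023) carry over to softmax on bounded prompts, with only logarithmic dependence on the bound for their hidden states.

**Roles of the two blocks.** The first block uses attention as a smooth tokenwise nonlinearity and writes $z_iz_i^\top$ into token $i$. The second evaluates the Gaussians (1), combines them into $\phi$, and applies the original MLP.

**Scaling of the number of heads.** One factor of $p$ counts the geometric scales between the required accuracy and the largest score. The other counts the Gaussians used at each scale.

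**Removing the dummy token.** At the price of more depth, both the dummy token and the length bound can be dropped.

**Theorem 2.** *There is a softmax transformer with no added token and all weights in $[-1,1]$ that approximates $\mathrm{TF}_\phi$ within $\epsilon$ on all $R$-bounded prompts of all lengths. Its depth, dimension, number of heads and MLP width are polynomial in $D,H,W$ and $p$.*

Some extra depth is necessary here. One ReLU head computes $t^2$ from the single token $(t,1,0)$. On that prompt, a softmax transformer with $L'$ blocks and MLP width $W'$ is piecewise linear in $t$, with at most $(W'+1)^{L'}$ pieces. Its error on $[0,1]$ is therefore $\Omega((W'+1)^{-2L'})$.

## 5 Lower Bounds

### 5.1 One softmax layer

One ReLU head computes $F=\frac1n\sum_j\mathrm{ReLU}(t_j)$ from the tokens $(t_j,1,0)$.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $\epsilon\in(0,1)$ and $n\ge C/\epsilon$. Embed $t_1,\dots,t_n\in[-1,1]$ by a common affine map into any dimension, and add any fixed tokens. Apply one softmax layer with $H\ge1$ heads, followed by an arbitrary function of token $n$, which sees all positions. If the result is always within $\epsilon$ of $F$, then $H\log(2H)\ge c/\epsilon$.*

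This is sharp up to the logarithm. By Jackson's theorem, a polynomial of degree $\mathcal O(1/\epsilon)$ in $e^t$ approximates ReLU on $[-1,1]$, and Lemma 6 realizes each monomial with one head. With two layers, Theorem 1 needs only $\mathcal O(\log^2(2/\epsilon))$ heads.

### 5.2 Simulating softmax by ReLU attention

For tokens $(x_j,v_j)\in[0,1]^d\times[0,1]$, one causal softmax head computes at the last position

$$
\mathsf S_d=\frac{\sum_{j\le n}e^{\langle x_n,x_j\rangle}v_j}{\sum_{j\le n}e^{\langle x_n,x_j\rangle}}.
$$

**Theorem 4.** *Consider a causal ReLU-transformer with $L,D,H,W\le s$, where $s\ge2$. Allow arbitrary real weights, position-dependent affine embeddings, up to $s$ fixed initial tokens, and an affine readout of the last token. If it is within $\epsilon$ of $\mathsf S_d$ on all prompts of length at most $2^d+1$, then for an absolute constant $C$,*

$$
s\ge2^{(d-2)/4}\qquad\text{or}\qquad\log(1/\epsilon)\le C\,L\log s\,(L+\log s).
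$$

At $\epsilon=2^{-d}$, polynomial size thus requires depth $\Omega(\sqrt{d/\log d})$, and constant depth requires size $2^{\Omega(\sqrt d)}$. For the same accuracy and lengths, Theorem 1 simulates a ReLU head with bounded weights in polynomial size and depth $\mathcal O(\log d)$.

## 6 Discussion

Up to polynomial factors, softmax transformers represent everything that transformers with an admissible attention activation do. In the causal setting they can be strictly more economical in depth than ReLU attention. These results concern representation and do not address training. We do not know whether the quadratic growth in dimension is necessary, or whether ReLU attention can simulate softmax when polynomial depth is allowed.

## Appendix A. Error Analysis of the Normalization

To find $\log n$, we solve $ne^{-u}=1$ by a nonlinear Richardson iteration. As in Yan et al. (2026), the residual is divided by the softmax row sum:

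$$
u^{(k+1)}=u^{(k)}+\gamma_k\,\frac{ne^{-u^{(k)}}-1}{ne^{-u^{(k)}}+1},\qquad u^{(0)}=0. \tag{2}
$$

**Lemma 5.** *Let $N\ge1$ and $\delta\in(0,1)$. There are $K=\mathcal O(\log(2+\log(N/\delta)))$ step sizes $0<\gamma_k\le\max\{2,\log N\}$ such that $|u^{(K)}-\log n|\le\delta$ for every $n\in[1,N]$.*

*Proof.* The error $x=\log n-u$ is updated by $\psi_\gamma(x)=x-\gamma\tanh(x/2)$. This function is odd, and it is convex on $[0,\infty)$.

Suppose $|x|\le r$ with $r\ge4$, and take $\gamma=r/2$. For $x\in[0,r]$,

$$
-r/2\le\psi_\gamma(x)\le\max\{0,\psi_\gamma(r)\}\le r\left(1-\tfrac12\tanh2\right)\le0.6\,r.
$$

Starting from $r=\max\{4,\log N\}$, we reach $|x|\le4$ in $\mathcal O(\log(2+\log N))$ steps.

From then on take $\gamma=2$. Since $\psi_2'(x)=\tanh^2(x/2)\in[0,x^2/4]$, the function $\psi_2$ is increasing and $|\psi_2(x)|\le|x|^3/12$. We have $\psi_2(4)<2.1$ and $2.1^3/12<1$, so two steps give $|x|\le1$. After $k\ge1$ further steps, $|x|\le12^{-3^{k-1}}$. ∎

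**Lemma 6.** *Let $\delta,\xi\in(0,1]$ and $|u-\log n|\le\delta$. For $j\le n$, suppose $g_j^*\le1$ and $|g_j-g_j^*|\le\delta$. Put $b_j=g_j-u+\log\xi$. Then for all vectors $v_j$,*

$$
\left\|\frac{\sum_je^{b_j}\xi^{-1}v_j}{1+\sum_je^{b_j}}-\frac1n\sum_je^{g_j^*}v_j\right\|_\infty=\mathcal O(\delta+\xi)\max_j\|v_j\|_\infty .
$$

*Proof.* Scale so that $\max_j\|v_j\|_\infty\le1$. Write $e^{b_j}=(\xi/n)e^{g_j^*+\vartheta_j}$ with $|\vartheta_j|\le2\delta$. The numerator is within $e(e^{2\delta}-1)$ of the target and has norm at most $e^3$. The denominator lies in $[1,1+e^3\xi]$. ∎

## Appendix B. Approximation Power of Gaussian Sums

An entire function $f$ has *type* $(M,\alpha,\beta)$ if $|f(x+iy)|\le Me^{-\alpha x^2+\beta y^2}$ for all real $x,y$. Let $\hat f(\zeta)=\int f(x)e^{-i\zeta x}dx$. Moving the contour to height $-\mathrm{Re}\,\zeta/(2\beta)$ shows that

$$
\hat f\ \text{ has type }\ \Big(M\sqrt{\pi/\alpha},\ \tfrac1{4\beta},\ \tfrac1{4\alpha}\Big). \tag{3}
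$$

The same bound holds for the inverse transform.

**Lemma 7.** *Let $f$ have type $(M,\frac18,2)$ and be real on $\mathbb R$. For every integer $Q\ge1$ there are real coefficients $c_m=\mathcal O(M)$ with*

$$
\sup_{t\in\mathbb R}\Big|f(t)-\sum_{|m|\le3Q}c_me^{-4(t-m/\sqrt Q)^2}\Big|=\mathcal O(Me^{-Q}).
$$

*Proof.* Let $G(x)=2\pi^{-1/2}e^{-4x^2}$, so that $\hat G(\zeta)=e^{-\zeta^2/16}$. By (3), $\hat f/\hat G$ has type $(\mathcal O(M),\frac1{16},2)$. Its inverse transform $g$ has type $(\mathcal O(M),\frac18,4)$, is real on $\mathbb R$, and satisfies $f=g*G$.

For real $t$, the function $F_t(x)=g(x)G(t-x)$ has type $(\mathcal O(M),\frac18,8)$. Hence $|\hat F_t(\zeta)|=\mathcal O(Me^{-\zeta^2/32})$ for real $\zeta$. Put $h=Q^{-1/2}$. Since $4\pi^2>32$, Poisson summation gives

$$
\Big|h\sum_{m\in\mathbb Z}F_t(mh)-f(t)\Big|\le\sum_{k\ne0}|\hat F_t(2\pi k/h)|=\mathcal O(Me^{-Q}).
$$

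The terms with $|m|>3Q$ contribute $\mathcal O(Me^{-9Q/8})$. Take $c_m=2\pi^{-1/2}h\,g(mh)$. ∎

**Proposition 8.** *Let $\phi$ be admissible, $T\ge2$ and $\eta\in(0,\frac12]$. There are $\mathcal O(\log^2(T/\eta))$ real triples $(c_m,a_m,\mu_m)$, with $a_m\ge0$ and all entries of size $(T/\eta)^{\mathcal O(1)}$, such that*

$$
\sup_{|t|\le T}\Big|\phi(t)-\sum_mc_me^{-a_m(t-\mu_m)^2}\Big|\le\eta. \tag{4}
$$

*Proof.* The constant $\phi(0)$ is a term with $a_m=0$. By reflection, it suffices to approximate $\phi_+(t)=(\phi(t)-\phi(0))\mathbf 1_{t>0}$ within $\eta/2$.

*Scales.* Let $P\ge\log T$ be a positive integer, to be fixed at the end. Put $\kappa=\frac1{20}\sin\theta$ and $\tau_k=(1+\kappa)^ke^{-P}$. Let $J=\mathcal O(P)$ be the first index with $\tau_J\ge2T$. The discs $|\zeta-\tau_k|\le16\kappa\tau_k$, for $k\le J$, lie in the sector of Definition 3. Some $M_0=T^{\mathcal O(1)}$, with $M_0\ge1$, bounds $|\phi_+|$ on $[-T,T]$ and bounds its extension on these discs.

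*Windows.* Let $\Psi(\zeta)=\pi^{-1/2}\int_{-\infty}^{\zeta}e^{-x^2}dx$. Integrating along a horizontal ray gives

$$
|\Psi(\zeta)-\mathbf 1_{\mathrm{Re}\,\zeta>0}|\le\tfrac12|e^{-\zeta^2}|. \tag{5}
$$

Put $s_k(t)=\Psi\big(\sqrt P(t-\tau_k)/(\kappa\tau_k)\big)$. For $t\le2\tau_0$ we have $\phi_+(t)=\mathcal O(e^{-P})$. For $2\tau_0\le t\le T$, (5) gives $0\le1-s_0+s_J\le e^{-P}$. Therefore, on $[-T,T]$,

$$
\phi_+=\sum_{k=0}^{J-1}(s_k-s_{k+1})\phi_++\mathcal O(M_0e^{-P}). \tag{6}
$$

Fix $k$ and write $t=\tau_k(1+\kappa x)$. The window $s_k-s_{k+1}$ becomes

$$
w(x)=\Psi(\sqrt P\,x)-\Psi\Big(\sqrt P\,\frac{x-1}{1+\kappa}\Big).
$$

On the real line $|w|\le1$. From (5), $(1+\kappa)^2\le2$ and $(x-1)^2\ge x^2/2-1$, we obtain

$$
|w(x+iy)|\le2e^{P/2}e^{-Px^2/4+Py^2}. \tag{7}
$$

*Local polynomials.* Let $\Pi$ be the degree-$P$ Taylor polynomial at $0$ of $x\mapsto\phi_+(\tau_k(1+\kappa x))$. By Cauchy's estimate, its $l$-th coefficient has modulus at most $M_016^{-l}$. Hence $|\Pi-\phi_+|\le M_04^{-P}$ for $|x|\le4$, and for all complex $\zeta$,

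$$
|\Pi(\zeta)|\le M_0(1+|\zeta|/16)^P\le M_0e^{P|\zeta|/16}. \tag{8}
$$

For real $|x|\ge4$ with $|t|\le T$, (7) and (8) bound both $|w\Pi|$ and $|w\phi_+|$ by $2M_0e^{-3P}$. Thus $|w\Pi-w\phi_+|\le4M_0e^{-P}$ whenever $|t|\le T$.

*Gaussians.* By (7), (8) and $|\zeta|\le(1+|\zeta|^2)/2$, the function $\zeta\mapsto(w\Pi)(\zeta/\sqrt P)$ has type $(2M_0e^P,\frac18,2)$. Lemma 7 with $Q=2P$ approximates it within $\mathcal O(M_0e^{-P})$ by $\mathcal O(P)$ Gaussians. In the variable $t$, these have

$$
a_m=\frac{4P}{(\kappa\tau_k)^2},\qquad \mu_m=\mathcal O(T),\qquad c_m=\mathcal O(M_0e^P).
$$

Substituting in (6) gives $\mathcal O(P^2)$ Gaussians with total error $\mathcal O(PM_0e^{-P})$. This is at most $\eta/2$ for some $P=\mathcal O(\log(T/\eta))$. ∎

## Appendix C. Construction of the Softmax Transformer

### C.1 Overview

Each data token has the form

$$
[\,z_i;\ Y_i;\ u_i;\ 1\,],\qquad Y_i\in\mathbb R^{D\times D},\quad u_i\in\mathbb R,
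$$

with $Y_i=0$ and $u_i=0$ initially. The dummy token sees only itself and there are no biases, so it remains zero. It adds $1$ to each softmax denominator and nothing to the numerator.

Because of the constant coordinate, any function $g_{ij}$ that is separately affine in data tokens $i$ and $j$ is a valid score. Likewise, any affine function $v_j$ of data token $j$ is a valid value. An *exponential head with data $(g_{ij},v_j)$* is the softmax head with scores $g_{ij}-u_i+\log\xi$ and values $\xi^{-1}v_j$. Lemma 6, with $n=n_i$, describes its output.

Let $\eta\in(0,\frac12]$, to be fixed in C.4, and set

$$
\omega=(\eta/\Gamma)^{C_0},\qquad\xi=\omega^3,
$$

where $C_0$ is a large constant. The exponents written $\mathcal O(1)$ in C.3 do not depend on $C_0$.

### C.2 Read-in phase

**One block performs a step of (2).** Use one head with score $-u_i$ for every data token $j$ and value $2\gamma_k$ in the $u$-coordinate. It adds

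$$
2\gamma_k\,\frac{n_ie^{-u_i}}{1+n_ie^{-u_i}}
$$

to $u_i$. The MLP subtracts $\gamma_k$ using the constant coordinate. By Lemma 5, $\mathcal O(\log(2+\log(N/\omega)))$ such blocks give

$$
|u_i-\log n_i|\le\omega^3. \tag{9}
$$

The coordinate $u_i$ is not changed afterwards. If $n_i$ is a known constant, we use the constant $\log n_i$ in place of $u_i$ and omit this phase.

### C.3 Simulation phase

Fix a block of $\mathrm{TF}_\phi$ with matrices $A_h,V_h,W_1,W_2$. Assume (9), $Y_i=0$ and $\|Z\|\le R+1$.

**One block computes the quadratic features.** For $|x|,|y|\le R+1$ and $2\omega(R+1)\le1$,

$$
\omega^{-2}\big(e^{\omega(x+y)}-e^{\omega x}-e^{\omega y}+1\big)=\omega^{-2}(e^{\omega x}-1)(e^{\omega y}-1)=xy+\mathcal O(\omega R^3).
$$

For each ordered pair $x,y$ of coordinates of $z_i$, use four exponential heads with $g_{ij}$ equal to $\omega(x+y)$, $\omega x$, $\omega y$ and $0$. Their values are $\pm\omega^{-2}$, with the signs above, in the corresponding entry of $Y$. By Lemma 6, each head has error $\mathcal O(\omega^3\omega^{-2})$. The MLP is zero. Thus, entrywise,

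$$
Y_i=z_iz_i^\top+\mathcal O(\omega R^3). \tag{10}
$$

**One block evaluates the $\phi$-attention and the MLP.** The scores $t_{ij}^h=z_i^\top A_hz_j$ are bounded by $T=4D^2BR^2$. Take the triples of Proposition 8 for this $T$ and $\eta$. For each pair $(h,m)$, use an exponential head that writes to the $z$-coordinates, with data

$$
g_{ij}=-a_m\Big(\langle Y_i,A_hY_jA_h^\top\rangle-2\mu_mt_{ij}^h+\mu_m^2\Big),\qquad v_j=c_mV_hz_j, \tag{11}
$$

where $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. By (1) and (10),

$$
|g_{ij}+a_m(t_{ij}^h-\mu_m)^2|\le\omega',\qquad\text{where }\omega'=(\Gamma/\eta)^{\mathcal O(1)}\omega. \tag{12}
$$

Apply Lemma 6 with $g_{ij}^*=-a_m(t_{ij}^h-\mu_m)^2\le0$ and sum over the heads. The layer adds

$$
\sum_h\frac1{n_i}\sum_{j\in S_i}\Big(\sum_mc_me^{-a_m(t_{ij}^h-\mu_m)^2}\Big)V_hz_j \tag{13}
$$

to $z_i$, up to an error $(\Gamma/\eta)^{\mathcal O(1)}\omega$. This error is at most $\eta$ when $C_0$ is large. By (4), the quantity (13) is within $HBD(R+1)\eta$ of the $\phi$-attention update.

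The MLP applies $W_1,W_2$ to the $z$-coordinates and clears $Y_i$ with $2D^2$ further units.

### C.4 Analysis

**Proposition 9.** *There is $\Lambda=\Gamma^{\mathcal O(1)}$, with $\Lambda\ge1$ and independent of $\eta$, the length and the mask, such that the following hold on $\{\|Z\|\le R+1\}$.*

1. *Every block of $\mathrm{TF}_\phi$ is $\Lambda$-Lipschitz.*
2. *Given (9) and $Y_i=0$, the two blocks of C.3 reproduce it within $\Lambda\eta$ and restore $Y_i=0$.*

*Proof.* By Definition 3, each map $(z_i,z_j)\mapsto\phi(z_i^\top A_hz_j)V_hz_j$ is $\Gamma^{\mathcal O(1)}$-Lipschitz on this set. Averaging over $j$ preserves that bound, and there are $H\le\Gamma$ heads. The MLP is globally $(1+B^2DW)$-Lipschitz. This proves the first claim. The second follows by applying the MLP bound to the attention error in C.3. ∎

**Theorem 10 (Formal version of Theorem 1).** *Under the assumptions of Section 4, for every $N\ge1$ there is a softmax transformer with*

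- *$2L+\mathcal O(\log(2+p+\log N))$ blocks,*
- *dimension $D^2+D+2$ and MLP width $W+2D^2$,*
- *at most $\max\{4D^2,\mathcal O(Hp^2)\}$ heads per layer, and*
- *weights bounded by $e^{\mathcal O(p)}+2\log N$,*

*whose output, under the encoding of Section 3.2 with a dummy token, is within $\epsilon$ of $\mathrm{TF}_\phi(Z)$ in the norm $\|\cdot\|$ for every $R$-bounded prompt and mask of length at most $N$.*

*Proof.* Take $\eta=\epsilon(2\Lambda)^{-L}$. Compose the read-in phase with the $L$ pairs of blocks. Let $E_\ell$ be the error after $\ell$ pairs, so that $E_0=0$.

While $E_\ell\le1$, the simulated state has norm at most $R+1$, and Proposition 9 gives $E_{\ell+1}\le\Lambda(E_\ell+\eta)$. By induction, $E_\ell\le(2\Lambda)^\ell\eta\le\epsilon$ for all $\ell\le L$.

Finally, $\log(T/\eta)$ and $\log(1/\omega)$ are $\mathcal O(p)$, which gives the stated sizes and weights. ∎

## Appendix D. Construction without a Dummy Token

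For $y_1,\dots,y_n\ge0$, define

$$
\mathcal Z(\beta)=\frac1n\sum_je^{-\beta y_j},\qquad
\bar y(\beta)=-\frac{\mathcal Z'(\beta)}{\mathcal Z(\beta)}=\frac{\sum_jy_je^{-\beta y_j}}{\sum_je^{-\beta y_j}}.
$$

The function $\bar y$ is a softmax average, and $\mathcal Z(1)=\exp(-\int_0^1\bar y)$. We need one quadrature rule that works for all inputs.

**Lemma 11.** *For every integer $P\ge1$ there are $\mathcal O(P^3)$ nodes $\beta_r\in[0,1]$ and positive weights $w_r$ summing to $1$ such that, for every $n$ and all $y_j\in[0,e^P]$,*

$$
\Big|\exp\Big(-\sum_rw_r\bar y(\beta_r)\Big)-\mathcal Z(1)\Big|=\mathcal O(e^{-P}).
$$

*Proof.* Partition $[0,1]$ at the points

$$
\sigma_0=0,\qquad\sigma_1=\frac{e^{-P}}{20},\qquad\sigma_{k+1}=\min\Big\{1,\Big(1+\frac1{20P}\Big)\sigma_k\Big\}.
$$

On each of these $\mathcal O(P^2)$ intervals use the $P$-point Gauss–Legendre rule. It has positive weights and is exact for polynomials of degree less than $2P$.

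Call the $k$-th interval *good* if $\mathcal Z(\sigma_k)\ge e^{-P}$, and let $\Delta$ be its length. We claim that for a good interval,

$$
\bar y(\beta)\le\frac1{10\Delta}\qquad\text{for all real }\beta\ge\sigma_k-4\Delta.
$$

For $k=0$ this follows from $\bar y\le e^P$. For $k\ge1$, note that $\bar y$ is nonnegative, and it is nonincreasing because its derivative is minus a variance. Since $\beta\ge\sigma_k/2$,

$$
\bar y(\beta)\le\frac2{\sigma_k}\int_0^{\sigma_k/2}\bar y\le\frac{2P}{\sigma_k}\le\frac1{10\Delta}.
$$

Now let $\zeta=\beta+i\tau$ satisfy $|\zeta-\sigma_k|\le4\Delta$. Then

$$
|\mathcal Z(\zeta)-\mathcal Z(\beta)|\le|\tau|\,\bar y(\beta)\mathcal Z(\beta)\le0.4\,\mathcal Z(\beta),\qquad|\mathcal Z'(\zeta)|\le\bar y(\beta)\mathcal Z(\beta).
$$

So $\bar y$ is holomorphic on this disc and bounded by $1/(6\Delta)$. Comparison with its Taylor polynomial of degree $2P-1$ bounds the quadrature error on the interval by $16^{-P}$. The good intervals therefore contribute total error $\mathcal O(e^{-P})$.

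If all intervals are good, we are done. Otherwise let $k$ be the first that is not. Then $\int_0^{\sigma_k}\bar y>P$, so the earlier intervals contribute at least $P-\mathcal O(1)$ to the quadrature sum. The remaining terms are nonnegative. Both quantities in the statement are then $\mathcal O(e^{-P})$. ∎

**Proof of Theorem 2.**

*Tokenwise arithmetic.* Multiplication on $[-M,M]^2$, for $M\ge2$, can be approximated within $\delta$ by a ReLU network with $\mathcal O(\log(M/\delta))$ units and weights $M^{\mathcal O(1)}$ (Yarotsky, 2017, Proposition 3, after rescaling).

The function $e^{-\mathrm{ReLU}(x)}$ is within $2^{-J}$ of $\mathrm{ReLU}(1-2^{-J}\mathrm{ReLU}(x))^{2^J}$. The latter is computed within $2^{-J}$ by $J$ squarings, each of accuracy $8^{-J}$.

Any ReLU network can be run in MLP-only blocks by giving each unit a fresh coordinate. The constant coordinate supplies the biases.

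*One block.* Keep $\eta$, $\omega$ and $\omega'$ from Appendix C, and assume $\|Z\|\le R+1$. First compute $Y_i$ satisfying (10) in MLP-only blocks.

For each $(h,m)$ put $y_{ij}=\omega'-g_{ij}$, with $g_{ij}$ from (11). By (12), $y_{ij}$ lies in $[0,e^{\mathcal O(p)}]$ and is within $2\omega'$ of $a_m(t_{ij}^h-\mu_m)^2$. Apply Lemma 11 with $P=\lceil C_1p\rceil$ for a large constant $C_1$.

Use one attention layer with a head of score $-\beta y_{ij}$ for each $(h,m)$ and each $\beta\in\{1\}\cup\{\beta_r\}_r$. Each head writes its softmax average of $(z_j,Y_j)$ into fresh coordinates. For fixed $i$, the quantity $y_{ij}$ is affine in $(z_j,Y_j)$. Hence its softmax average $\bar y_i(\beta_r)$ is now a quadratic polynomial in the coordinates of token $i$.

Let $\bar z_i$ be the average of $z_j$ at $\beta=1$. By Lemma 11,

$$
\exp\Big(-\sum_rw_r\bar y_i(\beta_r)\Big)\,\bar z_i=\frac1{n_i}\sum_{j\in S_i}e^{-y_{ij}}z_j+\mathcal O(Re^{-P}).
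$$

Evaluate the left side in MLP-only blocks, multiply by $c_mV_h$, and add the sum over $(h,m)$ to $z_i$. This takes a constant number of stages of linear maps, products and exponentials. In each stage the values and Lipschitz constants are $e^{\mathcal O(p)}$. Accuracy $e^{-C_1p}$ per operation therefore yields (13) within $\eta$, once $C_0$ and $C_1$ are large.

Finally, apply the original MLP and clear the scratch coordinates. The induction in Theorem 10 now applies unchanged. All sizes are polynomial, the weights are at most $2^k$ for some $k=\mathcal O(p)$, and nothing depends on the length.

*Bounded weights.* Before each layer, copy the state into spare coordinates and double the copy $2k$ times. Let the layer read from this copy, with matrices $16^{-k}A$ and $4^{-k}V$ for attention, or $2^{-k}W_1$ and $2^{-k}W_2$ for an MLP. Then clear the copy. The computed function is unchanged, all weights lie in $[-1,1]$, and the depth grows by a factor $\mathcal O(p)$. ∎

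## Appendix E. Proofs of the Lower Bounds

### E.1 Proof of Theorem 3

We use three known facts.

- **(a)** If $f=a_0+\sum_{l=1}^ra_le^{\lambda_lt}$ has real parameters and $y\in(a,b)$, then $|f'(y)|\le(2r-1)\|f\|_{C[a,b]}/\min\{y-a,b-y\}$ (Borwein and Erdélyi, 1996).
- **(b)** On $[-1,1]$, the distance from $|t|$ to the polynomials of degree less than $k$ is $\Omega(1/k)$ (Bernstein's theorem).
- **(c)** If $f$ is at distance $\Delta>0$ from an $r$-dimensional subspace of $C[-1,1]$, then some signed measure $\nu$ of total variation $1$, with at most $r+1$ atoms, annihilates the subspace and has $\int f\,d\nu=\Delta$.

For (b) and (c), see DeVore and Lorentz (1993).

We may assume $H\le1/\epsilon$, so that $n\ge CH$. Fix $t_n=0$. In head $h$, the score of token $j$ is $b_ht_j$ plus a constant, and its value is affine in $t_j$. The output thus depends only on the sums $\sum_jf(t_j)$ for $f$ in

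$$
\mathcal E=\mathrm{span}\{1,\ e^{b_ht},\ te^{b_ht}:h\le H\}.
$$

This space has dimension at most $2H+1$ and is closed under differentiation. Let $\Delta$ be its distance from ReLU in $C[-1,1]$.

*Step 1: $\Delta=\Omega(1/(H\log2H))$.* A best approximant $f$ has norm at most $2$. By taking limits of difference quotients, (a) holds on $\mathcal E$ with $r=2H$. Apply it $k$ times, moving each endpoint inward by $1/(2k)$ each time. This gives $|f^{(k)}|\le2(8Hk)^k$ on $[-\frac12,\frac12]$.

Put $\rho=1/(16eH)$. On $[-\rho,\rho]$, the function $f$ is then within $2^{1-k}$ of its Taylor polynomial of degree $k-1$. By (b), $\Delta+2^{1-k}=\Omega(\rho/k)$. Take $k$ to be a large multiple of $\log2H$.

*Step 2: two indistinguishable prompts.* Take $\nu$ from (c), and put $U(t)=\frac n2\nu((t,\infty))$. This step function vanishes outside $[-1,1]$, has at most $2H+2$ jumps, and has total variation $n/2$. For Lipschitz $f$, it satisfies $\int Uf'=\frac n2\int f\,d\nu$. We now round $U$ to integer values while preserving its integrals against $\mathcal E$.

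Choose $e^{bt}\notin\mathcal E$. As $g$ ranges over measurable functions $[-1,1]\to[0,1]$, its integrals against a basis of $\mathcal E$ and against $e^{bt}$ fill a compact convex set. Start at the point given by $g=U-\lfloor U\rfloor$, and increase the last coordinate as far as possible. Let $\chi$ realize the resulting boundary point.

A supporting hyperplane gives a nonzero $\psi\in\mathcal E+\mathbb Re^{bt}$ such that $\chi$ maximizes $\int g\psi$. Hence $\chi=\mathbf 1_{\psi>0}$ almost everywhere on $[-1,1]$. By Rolle's theorem, $\psi$ has at most $2H+1$ real zeros.

Extend $\chi$ by zero and set $U^*=\lfloor U\rfloor+\chi$. This function is integer valued and has total variation at most $n/2+4H+5$. Moreover,

$$
\int U^*f'=0\quad(f\in\mathcal E),\qquad\int U^*\,\mathrm{ReLU}'\ge\frac{n\Delta}2-1.
$$

The locations of its downward and upward unit jumps form two multisets of equal size, which is at most $n-1$ if $C\ge8$. By integration by parts, $\int U^*f'$ is the difference between the sums of $f$ over the two multisets.

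Pad both multisets with zeros to length $n$. The two prompts give the same output, and their values of $F$ differ by at least $\Delta/2-1/n$. Since $1/n\le\epsilon$, we get $\Delta\le6\epsilon$. Step 1 completes the proof. ∎

### E.2 Proof of Theorem 4

Assume $s<2^{(d-2)/4}$ and put $r=\lceil4\log_2s\rceil+1\le d$. Consider prompts with one token $(k,v_k)$ for each $k\in\{0,1\}^r$, followed by a last token $(q,0)$ with $q\in[0,1]^r$. Unused coordinates are zero. The variables $(v,q)$ range over a unit cube of dimension $m=2^r+r=s^{\mathcal O(1)}$, and

$$
\mathsf S_d(v,q)=\frac{\sum_kv_ke^{\langle q,k\rangle}}{e^{\|q\|_2^2}+\sum_ke^{\langle q,k\rangle}}.
$$

The denominator does not depend on $v$ and is at most $e^{3r}$.

*Step 1: a cube on which no ReLU switches.* A nonzero polynomial $f$ of degree at most $\Delta\ge1$ on a cube of side $\rho$ has no zero on some subcube of side $\rho/(4m\Delta^2)$. Indeed, Markov's inequality bounds each partial derivative by $2\Delta^2\|f\|_\infty/\rho$. So $|f|\ge\|f\|_\infty/2$ on any such subcube containing a maximizer of $|f|$.

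Process the $2L$ layers in order. On the current cube, all earlier ReLUs have fixed signs. Each attention layer at most triples the degree, so the inputs to the ReLUs of the next layer are polynomials of degree at most $3^L$. There are $s^{\mathcal O(1)}$ of them. Apply the preceding observation to the product of those that are not identically zero.

This yields a cube $\mathcal Q_v\times\mathcal Q_q$ on which every ReLU input has a fixed sign. Its side $\rho$ satisfies

$$
\log(1/\rho)=\mathcal O(L(L+\log s)). \tag{14}
$$

*Step 2: two prefixes with the same summary.* By causality, the states $z_j$ before the last position depend only on $v$. Fix a block $\ell$ and a head $h$. Let $J_{\ell h}$ be the set of earlier positions to which the last token gives a positive score on the cube. Up to the fixed length factor, the prefix contributes

$$
\Big(\sum_{j\in J_{\ell h}}V_hz_jz_j^\top A_h^\top\Big)z_{\mathrm{last}}=:M_{\ell h}(v)\,z_{\mathrm{last}}.
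$$

By induction over the layers, the output on the cube is determined by $q$ and the continuous map $M=(M_{\ell h})_{\ell,h}$. This map has $LHD^2\le s^4<2^r$ coordinates.

The boundary of $\mathcal Q_v$ is a sphere of dimension $2^r-1$. The Borsuk–Ulam theorem gives opposite boundary points $v,v'$ with $M(v)=M(v')$. Then $w=v-v'$ has $\|w\|_\infty=\rho$, and the assumed accuracy implies

$$
\Big|\sum_kw_ke^{\langle q,k\rangle}\Big|\le2\epsilon e^{3r}\qquad(q\in\mathcal Q_q).
$$

*Step 3: interpolation.* Write $\mathcal Q_q=\prod_l[b_l,b_l+\rho]\subseteq[0,1]^r$. The values of the last sum at the $2^r$ corners of $\mathcal Q_q$ are obtained by applying

$$
\bigotimes_{l=1}^r\begin{pmatrix}1&e^{b_l}\\1&e^{b_l+\rho}\end{pmatrix}
$$

to $w$. The inverse of each factor has $\ell_\infty$ operator norm at most $2e/\rho$. Hence $\rho\le(2e/\rho)^r\,2\epsilon e^{3r}$. Together with (14) and $r=\mathcal O(\log s)$, this gives $\log(1/\epsilon)=\mathcal O(L\log s\,(L+\log s))$. ∎
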